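# The price of block acquisition in adapted Fourier subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Fourier measurements must be taken in blocks, such as lines or short trajectories, existing guarantees bound the number of blocks by a sum of operator norms. We ask how many blocks a given distribution of sparse supports really requires. For any family of block shapes that may be translated in frequency space, we show that the answer is the value of a linear programme, up to three logarithmic factors. Random translates and weighted $\ell_1$-minimisation attain this value, and the lower bound holds for every placement of the blocks and every decoder. The value is never much larger than the operator norm bound and can be smaller by a factor of the order of the sparsity. We also show that the weights cannot be omitted, and extend the characterisation to Haar wavelets.

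## 1 Compressed sensing with blocks

A vector $x\in\mathbb C^K$ with $S$ non-zero entries can be recovered from about $S\log K$ random Fourier coefficients $y=Ax$ by solving
$$\min\|z\|_1\quad\text{s.t.}\quad Az=y,\tag{1}$$
see [5]. Devices such as MRI scanners cannot choose frequencies one at a time. Bigot, Boyer and Weiss [3] modelled this constraint by drawing blocks $B_k$ of rows. They showed that it can be expensive: identifying all $S$-sparse images takes at least $\min\{2S,\sqrt K\}$ parallel lines.

Better guarantees hold when the design is adapted to the support $I$ [4, 1]. Those of Adcock, Boyer and Brugiapaglia [1] require $\sum_k\|(B_k)_I\|^2$ blocks, up to a coherence term and logarithms. Ruetz [18] replaced the known support by a random support with weight vector $p$. For a partition of the rows into blocks, he derived an adapted sampling density for which
$$m\gtrsim\sum_k\big(\|B_kD_pB_k^*\|+\|B_k^*B_k\|_{\infty,1}\big)\log^3(K/\varepsilon)\tag{2}$$
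blocks suffice. Here $D_p=\operatorname{diag}(p)$, and $\|\cdot\|_{\infty,1}$ is the largest absolute entry.

These conditions are sufficient, and they are sharp in particular examples. They do not say how many blocks a given $p$ *needs*, or what can be gained by combining blocks of different shapes. To our knowledge, neither has been determined in general.

## 2 Contribution

We answer both questions for Fourier measurements, for every $p$ and every family of shapes. There is an obvious obstruction: a set of pixels cannot contain more unknowns than the sum of the ranks of the blocks on that set. We show that, up to logarithms, it is the only obstruction. Whenever it is absent, the rows and columns of the blocks can be rescaled so that the operator norms in (2) are bounded by a constant.

The rescaling is a regularised version of the transforms of Barthe [2] and Forster [9], see also [11]. The rank condition comes from Edmonds' theory of polymatroids [7]. Prior-dependent $\ell_1$-weights for Gaussian matrices are studied in [15]. Rescaling and preconditioning for sparse regression appear in [14] and, for random supports, in [6]. Related results for two coordinate directions [12, 17] are discussed in Section 5.1.

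Section 3 fixes the setting, Section 4 states the main result, and Section 5 treats special cases. The two theorems are proved in the appendices.

## 3 Notation and setting

The pixels form a finite abelian group $G$ of size $K\ge2$, for example $\mathbb Z_N^2$. Its unitary Fourier matrix is $\mathcal F_{\xi,j}=K^{-1/2}\overline{\xi(j)}$, where $\xi\in\hat G$. We write $X_U$ for the columns of $X$ indexed by $U$, $\|X\|$ for the operator norm, $s_{\min}(X)=\min_{\|v\|_2=1}\|Xv\|_2$, and $p(U)=\sum_{j\in U}p_j$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon\le1/2$ and $L=\log(K/\varepsilon)$.

We are given non-empty **shapes** $\Omega_1,\dots,\Omega_M\subseteq\hat G$, and $B_k$ consists of the rows of $\mathcal F$ in $\Omega_k$. A **block** is a translate $\Omega_k+\xi$. Its matrix is $B_kE_\xi$, where $E_\xi=\operatorname{diag}(\overline{\xi(j)})_j$. The sensing matrix $A$ is a stack of blocks, without normalisation. We use the signal model of [18].

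**Definition 1 (Signal model).** Let $p\in[0,1]^G$ sum to a positive integer $S$. Let $\tilde I$ contain each $j$ independently with probability $p_j$. The support $I$ has the law of $\tilde I$ conditioned on $|\tilde I|=S$. The signal is $x=\sum_{i\in I}c_i\sigma_ie_i$, with arbitrary fixed $c_i\in\mathbb C\setminus\{0\}$ and independent Rademacher signs $\sigma_i$.

To treat exact and noisy data together, fix a precision $\eta\in[0,1/K]$. For a matrix $X$ with singular values $s_a$, set
$$\operatorname{rk}_\eta X=\sum_a\frac{\log(1+s_a^2/\eta^2)}{\log(1+1/\eta^2)},\qquad r_k(U)=\operatorname{rk}_\eta(B_k)_U .$$
For $\eta=0$ we take the limit, which is the usual rank. We need three properties.

- **(R1)** The function $r_k$ is monotone and submodular. It does not change when $\Omega_k$ or $U$ is translated.
- **(R2)** The quantity $\operatorname{rk}_\eta$ is subadditive under stacking of matrices.
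- **(R3)** A non-zero singular value $s$ contributes at least $\frac12\min\{1,s^2/\eta\}$. In particular, $r_k(U)\ge1/2$ for $U\neq\emptyset$.

Submodularity and (R2) are the Hadamard–Fischer determinant inequalities. Translations multiply the matrix by unitary diagonal matrices. Property (R3) follows from concavity of the logarithm and $(1+1/\eta)^2\ge1+1/\eta^2$.

**Definition 2 (Block number).** For any $p\in[0,1]^G$, let $m_\eta(p)$ be the minimum of $\sum_kn_k$ over all real $n_k,\alpha_{kj}$ with
$$0\le\alpha_{kj}\le n_k,\qquad\sum_k\alpha_{kj}=1,\qquad\sum_{j\in U}\alpha_{kj}p_j\le n_k\,r_k(U)\tag{3}$$
for all $k$, all $j$ and all $U\subseteq G$.

One can read $n_k$ as the number of blocks of shape $k$, and $\alpha_{kj}$ as the share of pixel $j$ assigned to that shape. Using a single shape shows that $m_\eta(p)\le2K$, and clearly $m_\eta(p)\ge1$.

## 4 Main result

Write $m_\eta=m_\eta(p)$. The design is constructed in three steps.

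1. Take an optimal solution of (3) and put $\pi_k=n_k/m_\eta$. Draw $T=\lceil C_1m_\eta L\rceil$ shapes $k_1,\dots,k_T$ independently from $\pi$.
2. Measure $R=\lceil C_2L^2\rceil$ independent uniform translates of each drawn shape.
3. With $q_j=\max\{p_j,1/K\}$, let $\tau\in\mathbb R^G$ minimise the convex function
$$F(\tau)=\sum_{t=1}^T\log\det\Sigma_t-\frac1{16}\sum_jq_j\tau_j,\qquad\Sigma_t=\mathbb I+B_{k_t}\operatorname{diag}(q_je^{\tau_j})B_{k_t}^*,\tag{4}$$
and set $w_j=e^{-\tau_j/2}$. If there is no minimiser, set $w=1$.

Given data $y$ and a noise level $\nu\ge0$, we solve
$$\min\|D_wz\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\nu.\tag{5}$$

**Theorem 3.** *Let the shapes be arbitrary and let $x$ follow Definition 1.*

*(a) For suitable absolute constants $C_1,C_2$, the design uses at most*
$$C\,m_\eta\log^3(K/\varepsilon)$$
*blocks, and with probability at least $1-\varepsilon$ the signal $x$ is the unique solution of (5) for $y=Ax$, $\nu=0$. If $\eta>0$, then on the same event every solution $\hat x$ satisfies*
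$$\|\hat x-x\|_2\le\eta^{-C\log K}\,\nu\qquad\text{whenever }\|y-Ax\|_2\le\nu .$$

*(b) Fix any list of $m\le m_\eta/4$ shapes, with repetitions allowed. With probability at least $1-2e^{-m_\eta/16}$ over $I$, every choice of translates gives*
$$s_{\min}(A_I)\le\sqrt\eta .$$
*With probability at least $1-2M^me^{-m_\eta/16}$, this holds for all lists of length $m$ simultaneously.*

**Remark.** Part (b) applies to every decoder, even one that knows $I$. For $\eta=0$ it says that $A_I$ is not injective, so recovery fails almost surely when the coefficients have a joint density. For $\eta>0$, two signals supported in $I$ at distance $\nu/\sqrt\eta$ can produce the same noisy data. Thus the design is optimal up to a factor $L^3$ in the number of blocks and a factor $\log K$ in the number of digits of precision.

**Remark.** Part (a) and the first claim of (b) do not depend on $M$. The shapes may therefore be all connected paths of a given length. The second claim of (b) shows that choosing the blocks adaptively, or with knowledge of $I$, can save at most a further factor $C\log(2M)$.

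The bound (2) corresponds to one feasible point of (3).

**Corollary 4.** *If the shapes partition $\hat G$, then*
$$m_\eta\le2\sum_k\big(\|B_kD_pB_k^*\|+\|B_k^*B_k\|_{\infty,1}\big).$$

*Proof.* Put $\alpha_{kj}=|\Omega_k|/K=\|B_k^*B_k\|_{\infty,1}$, and let $\beta_k\ge1/K\ge\eta$ be the $k$-th summand. If $s_a$ are the singular values of $(B_k)_U$, then (R3) gives
$$\sum_{j\in U}\alpha_{kj}p_j=\operatorname{tr}(B_kD_{p1_U}B_k^*)\le\sum_a\min\{\beta_k,s_a^2\}\le2\beta_kr_k(U).$$
Hence $n_k=2\beta_k$ is feasible. ∎

## 5 Special cases

With a single shape, $m_\eta=\max\{1,\max_{U\ne\emptyset}p(U)/r_1(U)\}$. For isolated measurements this is of order $S$, as expected. We now turn to cases with several shapes.

### 5.1 Horizontal and vertical lines together

Let $G=\mathbb Z_N^2$, with shapes $\mathbb Z_N\times\{0\}$ and $\{0\}\times\mathbb Z_N$. For either shape alone, the sum in (2) is one plus the largest row sum, respectively column sum, of the $N\times N$ matrix of weights. With both shapes, the relevant quantity is
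$$\delta(p)=\max_{X,Y\neq\emptyset}\frac{p(X\times Y)}{|X|+|Y|}.$$
The column of $B_1$ at $(u,v)$ depends only on $u$, and different values of $u$ give orthogonal columns. So $r_1(U)$ lies between half the number and the number of rows met by $U$. The same holds for $r_2$ and columns. Summing the constraints in (3) gives the lower bound below, and Lemma 9(a) gives the upper bound:
$$\max\{1,\delta(p)\}\le m_\eta\le\max\{2,4\delta(p)\}.$$
Since $p(X\times Y)\le\min\{S,|X||Y|\}\le\sqrt S\,(|X|+|Y|)/2$, it follows that **$C\sqrt S\,L^3$ lines suffice for every $p$**.

The gain can be larger. Let $p$ be the indicator of a cross with $S/2$ pixels in one row and $S/2$ in one column. Then $\delta(p)\le1$, so $CL^3$ lines suffice. The operator norms in [1, 18] sum to at least $S/2$ for each direction, and hence for every isotropic mixture of the two.

Ghazi et al. [12] used both directions for uniformly random supports. Musco and Ramesh [17] showed that a matrix with *known* sparsity pattern can be recovered from left and right matrix-vector products whose number is governed by the degeneracy of the pattern. For $p=1_I$, this degeneracy is comparable to $\delta(p)$.

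### 5.2 Lines of any slope, and rectangles

Represent the pixels of $\mathbb Z_N^2$ by $0\le u,v<N$. The following shapes come with a map $\kappa$, whose fibres we call **cells**.

- The digital line $\{(t,\lfloor at\rfloor):0\le t<N\}$, with $a\in[-1,1]$, has $\kappa(u,v)=u+\lfloor av\rfloor\bmod N$. Steep lines are obtained by transposition.
- The rectangle $\{0,\dots,b_1-1\}\times\{0,\dots,b_2-1\}$ has $\kappa(u,v)=(\lfloor b_1u/N\rfloor,\lfloor b_2v/N\rfloor)$.

**Proposition 5.** *For these shapes and $0<\eta\le1/K$,*
$$c\,|\kappa(U)|\le r(U)\le C\log^2(1/\eta)\,|\kappa(U)|.$$

*Proof.* In both cases
$$B_{\xi,j}=\gamma\,V_{\xi,\kappa(j)}\,e^{2\pi i\langle\phi_\xi,\beta_j\rangle},$$
where $V$ is a unitary Fourier matrix, $\gamma^2=|\Omega|/K$, $\phi_\xi\in[-1,1]^2$ and $\beta_j\in[0,1]^2$. Writing $\{\cdot\}$ for the fractional part, take $\phi=(-t/N,\{at\})$ and $\beta=(\{av\},v/N)$ for lines. Take $\phi=(-\xi_1/b_1,-\xi_2/b_2)$ and $\beta=(\{b_1u/N\},\{b_2v/N\})$ for rectangles.

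For the upper bound, replace the exponential by its Taylor polynomial of degree $d=\lceil C\log(1/\eta)\rceil$. The resulting matrix has rank at most $(d+1)^2|\kappa(U)|$. Its Frobenius distance from $B_U$ is at most $\sqrt K(4\pi)^{d+1}/(d+1)!\le\eta$. The remaining singular values of $B_U$ therefore contribute at most $1$ in total.

For the lower bound, choose one pixel of $U$ in each cell met by $U$. At least a fraction $10^{-4}$ of them have $\beta_j$ in a common square of side $1/100$. After multiplying the rows by phases, we may assume that this square has a corner at $0$. Expanding the exponential shows that these columns, divided by $\gamma$, differ from orthonormal columns of $V$ by at most $e^{4\pi/100}-1<1/4$ in operator norm. Their singular values satisfy $s^2\ge\eta/2$, and (R3) applies. ∎

For any family of lines and rectangles, the last constraint in (3) can thus be replaced by
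$$\sum_{j\in Q}\alpha_{kj}p_j\le n_k\qquad\text{for every cell }Q\text{ of shape }k.$$
This programme has polynomial size, and its value agrees with $m_\eta$ up to a factor $C\log^2(1/\eta)$.

### 5.3 The weights cannot be omitted

Adapting the sampling pattern alone does not reach $m_\eta$.

**Proposition 6.** *For arbitrarily large $K$ there are $M=\lfloor K^{1/200}\rfloor$ shapes and a weight vector $p$ with $m_\eta\le2M$ for all $\eta$, such that every fixed design of fewer than $M^2/16$ blocks makes (1) fail with probability $1-o(1)$.*

*Proof.* Let $G=\hat G=\mathbb Z_2^d$ with $d$ large and even. Two random subsets of $\{1,\dots,d\}$ of size $d/2$ share more than $0.3d$ elements with probability at most $e^{-d/100}$, by Hoeffding's inequality. So there are such sets $X_1,\dots,X_M$ with all pairwise intersections of size at most $0.3d$.

Let $\Omega_k$ be the subgroup of vectors supported in $X_k$. Put $I_k=\Omega_k\setminus\bigcup_{l\ne k}\Omega_l$, $I=\bigcup_kI_k$ and $p=1_I$. Then $\sqrt K/2\le|I_k|\le\sqrt K$. The matrix $(B_k)_{I_k}$ is $K^{-1/4}$ times an isometry, while $(B_l)_{I_k}$ has rank at most $K^{0.3}$ for $l\ne k$. Assigning $I_k$ to shape $k$ with $n_k=2$, and all other pixels arbitrarily, gives $m_\eta\le2M$.

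Consider $m<M^2/16$ blocks. Let $V_k\subseteq\mathbb C^{I_k}$ be the subspace annihilated by all chosen blocks of shape other than $k$. The space $\bigoplus_kV_k$ has codimension at most $MmK^{0.3}=o(|I|)$ in $\mathbb C^I$. Let $v$ be the orthogonal projection of $\operatorname{sign}(x)$ onto it. The expectation of $\|\operatorname{sign}(x)-v\|_2^2$ equals the codimension, so $\|v\|_2^2\ge|I|/2$ with probability $1-o(1)$. Moreover, $\|v_{I_k}\|_2^2\le\sqrt K$ for every $k$, which gives $\|Av\|_2^2\le m$.

If $x$ solves (1), there is a vector $u$ in the range of $A^*$ with $u_I=\operatorname{sign}(x)_I$ and $\|u\|_\infty\le1$. The distinct rows of $A$ are orthonormal, so
$$\tfrac14M\sqrt K\le\|v\|_2^2=|\langle u,v\rangle|\le\|u\|_2\|Av\|_2\le\sqrt{Km}.$$
This contradicts $m<M^2/16$. ∎

### 5.4 Fourier–Haar

Let $G=\mathbb Z_N^2$ with $N$ a power of two, and let $(\Psi_i)$ be the separable Haar basis. We now measure the image $f=\sum_{i\in I}c_i\sigma_i\Psi_i$, whose coefficients follow Definition 1. Atoms that are constant in one variable are visible only on the two frequency axes, and all other atoms have zero Fourier transform there. We therefore always measure these two lines in addition.

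As in total variation recovery [5], we pass to finite differences. Let $\Delta$ be the product of the cyclic differences in the two variables. The set $\partial i=\operatorname{supp}\Delta\Psi_i$ consists of at most nine corner pixels. Put
$$p'_j=\max\{p_i:j\in\partial i\},\qquad m'=m_\eta(p'),\qquad\Gamma=(2\log_2N+1)^2 .$$

**Theorem 7.** *Let the shapes be arbitrary.*

*(a) Construct the design of Section 4 for $p'$, with $R=\lceil CL^5\rceil$, so that it has at most $Cm'L^6$ blocks. With probability at least $1-\varepsilon$, the image $f$ is the unique minimiser of $\|D_w\Delta g\|_1$ among all images $g$ with the same measurements.*

*(b) Fix a list of $m\le m'/(36\Gamma)$ shapes. With probability at least $1-2e^{-m'/144}$, every choice of translates, together with the axes, gives $s_{\min}(A\Psi_I)\le K\sqrt\eta$.*

## 6 Discussion

For Fourier measurements, counting dimensions determines the cost of block acquisition up to logarithms. Attaining that cost requires adapting both the distribution of shapes and the decoder to $p$, while the positions of the blocks can be left uniformly random.

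The proof relies on free, cyclic translation of the blocks. It does not cover an arbitrary unitary matrix, as (2) does. We do not claim that the powers of $L$ are sharp, and we have not tested the method numerically. The noise bound is quasi-polynomial when $1/\eta$ is polynomial in $K$. We leave open whether a convex decoder can achieve a polynomial noise bound with the same number of blocks.

## Appendix A Proof of Theorem 3

We first collect three known concentration results.

**Lemma 8.**

*(a) If $\mathcal E$ is an increasing or a decreasing family of sets, then $\mathbb P(I\in\mathcal E)\le2\,\mathbb P(\tilde I\in\mathcal E)$.*

*(b) Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. Then $\mathbb P(\|Z\|\ge u)\le d\,2^{-u/b}$ for $u\ge2e\|\mathbb EZ\|$. If $\mathbb EZ=\mathbb I$, then $\mathbb P(\lambda_{\min}(Z)\le\frac12)\le d\,e^{-1/(8b)}$.*

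*(c) Let $Y_a$ be independent centred random vectors with $\|Y_a\|_2\le b$ and $\sum_a\mathbb E|\langle v,Y_a\rangle|^2\le\varsigma^2$ for all unit vectors $v$. With probability at least $1-e^{-u}$,*
$$\Big\|\sum_aY_a\Big\|_2\le C\Big(\big(\textstyle\sum_a\mathbb E\|Y_a\|_2^2\big)^{1/2}+\varsigma\sqrt u+bu\Big).$$

Part (a) is the comparison argument of [19]: the probability $\mathbb P(\tilde I\in\mathcal E\mid|\tilde I|=s)$ is monotone in $s$ [8], and $S$ is a median of $|\tilde I|$ [13]. Part (b) is the matrix Chernoff inequality [20]. Part (c) is Talagrand's inequality, in the form given in [16].

Next we relate the programme (3) to a Hall-type condition on lists of shapes.

**Lemma 9.** *Let $p\in[0,1]^G$.*

*(a) If $\rho\ge1$ and $p(U)\le\rho\sum_{t=1}^mr_{k_t}(U)$ for all $U$, then $m_\eta\le\rho m$. Consequently, for every list of length $m<m_\eta$ there is a non-empty $U$ with*
$$p(U)\ge\frac{m_\eta}{m}\sum_tr_{k_t}(U)\ge\frac{m_\eta}2.\tag{6}$$

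*(b) With probability at least $1-\varepsilon/4$, the shapes drawn in Step 1 satisfy*
$$p(U)\le\sum_{t=1}^Tr_{k_t}(U)\qquad\text{for all }U.\tag{7}$$

*Proof.* (a) The polymatroid of a monotone submodular function $r$ with $r(\emptyset)=0$ is the set of $v\ge0$ with $v(U)\le r(U)$ for all $U$. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids [7]. Hence $p=\sum_tp^t$ with $p^t\ge0$ and $p^t(U)\le\rho\,r_{k_t}(U)$ for all $U$. Put
$$n_k=\rho\,|\{t:k_t=k\}|,\qquad\alpha_{kj}=\sum_{t:k_t=k}p^t_j/p_j,$$
and assign pixels with $p_j=0$ to shape $k_1$. This is feasible for (3), with value $\rho m$. For (6), take $U$ maximising $p(U)/\sum_tr_{k_t}(U)$ and use (R3).

(b) For each $j$, the variables $Z_{tj}=\alpha_{k_tj}/n_{k_t}$ are independent, lie in $[0,1]$ and have mean $1/m_\eta$. By Chernoff's inequality, $\sum_tZ_{tj}\ge1$ for all $j$, except with probability $Ke^{-T/(8m_\eta)}\le\varepsilon/4$. In that case (3) gives $p(U)\le\sum_t\sum_{j\in U}Z_{tj}p_j\le\sum_tr_{k_t}(U)$. ∎

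The central step converts the rank condition (7) into a bound on operator norms.

**Lemma 10.** *Assume (7). Then $F$ attains its minimum. For any minimiser, the matrices $\tilde B_t=4\Sigma_t^{-1/2}B_{k_t}D_w^{-1}$ satisfy*
$$\sum_t\|\tilde B_te_j\|_2^2=1\ \text{ for all }j,\qquad\|\tilde B_tD_p\tilde B_t^*\|\le16\ \text{ for all }t.\tag{8}$$
*If $\eta>0$, then also $\max_jw_j^{-1}\le\eta^{-C\log K}$.*

*Proof.* If $\eta=0$, replace it by a positive value so small that every $r_k(U)$ is at least half the rank. This does not affect $F$. In either case, $q(U)\le p(U)+1$ and (7) give
$$q(U)\le4\sum_tr_{k_t}(U)\qquad\text{for all }U.\tag{9}$$
By the Cauchy–Binet formula, $\det\Sigma_t$ is a polynomial in the $e^{\tau_j}$ with non-negative coefficients. Hence $F$ is convex. With $b_{tj}=B_{k_t}e_j$,
$$\partial_jF=q_j\Big(\sum_te^{\tau_j}b_{tj}^*\Sigma_t^{-1}b_{tj}-\frac1{16}\Big).$$
Put $h=\log(2K/\eta^2)$ and $d=\lfloor2\log_2K\rfloor+1$. We claim that
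$$\partial_jF(\tau)\le0\ \text{ for all }j\quad\Longrightarrow\quad\max_j\tau_j\le dh.\tag{10}$$

For an integer $a\ge0$, let $U_a=\{j:\tau_j>ah\}$ and $P_t=\sum_{j\in U_a}q_je^{\tau_j}b_{tj}b_{tj}^*$. Summing the hypothesis of (10) over $U_a$ gives
$$\sum_t\operatorname{tr}(\Sigma_t^{-1}P_t)\le q(U_a)/16 .$$
Since $\|B_k\|\le1$ and $1/K\le q_j\le1$,
$$\Sigma_t\preceq2e^{ah}\mathbb I+P_t,\qquad P_t\succeq2e^{ah}\eta^{-2}(B_{k_t})_{U_{a+1}}(B_{k_t})_{U_{a+1}}^* .$$
Let $y$ run over the numbers $s^2/\eta^2\in[0,\eta^{-2}]$, where $s$ is a singular value of $(B_{k_t})_{U_{a+1}}$. Monotonicity of eigenvalues and $\log(1+\eta^{-2})\ge1$ yield
$$\operatorname{tr}(\Sigma_t^{-1}P_t)\ge\sum_y\frac y{1+y}\ge\frac12\sum_y\min\{y,1\}\ge\frac12r_{k_t}(U_{a+1}).$$
Together with (9), this shows that $q(U_{a+1})\le q(U_a)/2$. Therefore $q(U_d)\le2^{-d}K<1/K$, so $U_d$ is empty. This proves (10).

The log-determinants are non-negative, so $F$ attains a minimum on $(-\infty,dh+1]^G$. All partial derivatives there are non-positive. By (10) the point is interior, so it is stationary and, by convexity, a global minimiser.

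For any global minimiser, stationarity is the first identity in (8). The second part of (8) follows from $B_{k_t}D_w^{-1}D_pD_w^{-1}B_{k_t}^*\preceq\Sigma_t$. Finally, (10) gives $w_j^{-1}\le(2K/\eta^2)^{d/2}\le\eta^{-2d}$. ∎

Random translations make the rescaled blocks isotropic. We can then use the least-squares dual certificate [10], as in [1, 18]. Call a random vector $\zeta$ *$\theta$-subgaussian* if
$$\mathbb P(|\langle g,\zeta\rangle|\ge u)\le4\exp\big(-u^2/(4\theta\|g\|_2^2)\big)$$
for all $g\ne0$ and $u>0$. We set $\operatorname{sign}(0)=0$.

**Lemma 11.** *Fix shapes satisfying (7), and a set $J\subseteq G$ with $\max_t\|(\tilde B_t)_J\|^2\le\lambda$, where $\lambda\ge L$. Let $z$ be a random vector supported in $J$ and independent of the translations. Assume that $\zeta=\operatorname{sign}(z)$ is $\theta$-subgaussian, with $\theta\ge1$. If $R\ge C\theta\lambda L$, then with probability at least $1-\varepsilon/2$ the following holds: whenever $\|y-Az\|_2\le\nu$, every solution $\hat z$ of (5) satisfies*
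$$\|D_w(\hat z-z)\|_2\le C\sqrt K\,\nu .$$

*Proof.* Let $\tilde A$ be the stack of the matrices $R^{-1/2}\tilde B_tE_{\xi_{t\ell}}$, for $t\le T$ and $\ell\le R$. Diagonal matrices commute, so $\tilde A=QAD_w^{-1}$ with a block-diagonal $Q$ of norm at most $4/\sqrt R\le1$. By (8), the columns of $\tilde A$ have norm one.

Orthogonality of characters shows that $\mathbb E\,E_\xi^*XE_\xi$ is the diagonal part of $X$. Hence $\mathbb E\tilde A^*\tilde A=\mathbb I$. By Lemma 8(b), $\tilde A_J^*\tilde A_J\succeq\frac12\mathbb I$ except with probability $Ke^{-R/(8\lambda)}\le\varepsilon/6$.

For $j\notin J$, the vector $\tilde A_J^*\tilde Ae_j$ is the sum of the independent centred vectors
$$Y_{t\ell}=R^{-1}(\tilde B_tE_{\xi_{t\ell}})_J^*\,\tilde B_tE_{\xi_{t\ell}}e_j .$$
They satisfy $\|Y_{t\ell}\|_2\le\sqrt\lambda\,\|\tilde B_te_j\|_2/R\le\sqrt\lambda/R$, and so $\sum\mathbb E\|Y_{t\ell}\|_2^2\le\lambda/R$. For a unit vector $v$ supported in $J$,
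$$\sum_{t,\ell}\mathbb E|\langle v,Y_{t\ell}\rangle|^2\le R^{-2}\sum_{t,\ell}\mathbb E\|\tilde B_tE_{\xi_{t\ell}}v\|_2^2=\frac1R .$$
Apply Lemma 8(c) and take a union bound over $j\notin J$. Except with probability $\varepsilon/6$,
$$\|\tilde A_J^*\tilde Ae_j\|_2\le C\Big(\sqrt{\lambda/R}+\sqrt{L/R}+L\sqrt\lambda/R\Big)\le C\sqrt{\lambda/R},$$
where we used $\lambda\ge L$ and $R\ge L^2$.

Fix translations for which both estimates hold. Set $v=\tilde A_J(\tilde A_J^*\tilde A_J)^{-1}\zeta_J$ and $u=\tilde A^*v$. Then $u_J=\zeta_J$ and $\|v\|_2\le\sqrt{2K}$. For $j\notin J$, the entry $u_j$ is the inner product of $\zeta$ with a fixed vector of norm at most $C\sqrt{\lambda/R}$. Hence $\|u_{J^c}\|_\infty\le\frac12$ except with probability $4Ke^{-cR/(\theta\lambda)}\le\varepsilon/6$.

Finally let $g=D_w(\hat z-z)$, so that $\|\tilde Ag\|_2\le2\nu$. Optimality of $\hat z$ gives
$$0\ge\operatorname{Re}\langle\zeta,g\rangle+\|g_{J^c}\|_1\ge\operatorname{Re}\langle v,\tilde Ag\rangle+\tfrac12\|g_{J^c}\|_1 .$$
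Thus $\|g_{J^c}\|_1\le4\sqrt{2K}\,\nu$. Moreover, $\|g_J\|_2\le\sqrt2\,\|\tilde A_Jg_J\|_2\le\sqrt2\,(2\nu+\|g_{J^c}\|_1)$. ∎

*Proof of Theorem 3.* (a) By Lemma 9(b), condition (7) holds except with probability $\varepsilon/4$. Fix such shapes and apply Lemma 10.

The matrix $\sum_{j\in\tilde I}\tilde B_te_je_j^*\tilde B_t^*$ has independent summands of norm at most $1$, and its expectation has norm at most $16$. By Lemma 8(a) and (b), for $\lambda\ge32e$,
$$\mathbb P\Big(\max_t\|(\tilde B_t)_I\|^2\ge\lambda\Big)\le2TK\,2^{-\lambda}.$$
Since $T\le CKL$, this is at most $\varepsilon/4$ for $\lambda=CL$. Given $I$, the vector $\operatorname{sign}(x)$ is $1$-subgaussian by Hoeffding's inequality. Lemma 11 applies with $J=I$ and $R=\lceil C_2L^2\rceil$. Taking $\nu=0$ gives exact recovery, and the bound on $w_j^{-1}$ gives the noise estimate. The number of blocks is $TR\le Cm_\eta L^3$.

(b) Take $U$ from (6). It depends only on the list of shapes. If some choice of translates has $s_{\min}(A_I)>\sqrt\eta$, then (R1)–(R3) give
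$$\tfrac12|I\cap U|\le\operatorname{rk}_\eta A_{I\cap U}\le\sum_tr_{k_t}(U)\le\tfrac14p(U).$$
By Lemma 8(a) and Chernoff's inequality, this has probability at most $2e^{-p(U)/8}\le2e^{-m_\eta/16}$. A union bound over the $M^m$ lists proves the last claim. ∎

## Appendix B Proof of Theorem 7

A point of $\mathbb Z_N$ is a jump of at most two Haar wavelets per scale. Two distinct jumps of the same wavelet differ by plus or minus a power of two. Hence each pixel lies in at most $\Gamma$ of the sets $\partial i$, and there is a set $H\subseteq G$ with $|H|\le\Gamma$ and $\partial i-\partial i\subseteq H$ for all $i$. The operator $\Delta$ is a Fourier multiplier. It vanishes on the axes and has modulus between $16/K$ and $4$ elsewhere.

(a) Apply Lemmas 9(b) and 10 to $p'$. The vector $z=\Delta f$ is supported in $J=\bigcup_{i\in I}\partial i$, and
$$(\tilde B_t)_J(\tilde B_t)_J^*\preceq\sum_{i\in I}(\tilde B_t)_{\partial i}(\tilde B_t)_{\partial i}^* .$$
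The summands have norm at most $9$. With $\tilde I$ in place of $I$, the expectation of the sum is at most $\Gamma\tilde B_tD_{p'}\tilde B_t^*\preceq16\Gamma\,\mathbb I$. As in the proof of Theorem 3, we may take $\lambda=C(\Gamma+L)$, except with probability $\varepsilon/4$.

Given $I$, the vector $\zeta=\operatorname{sign}(z)$ is an odd function of $\sigma$, so it is centred. Flipping $\sigma_i$ changes $\langle g,\zeta\rangle$ by at most $2\sum_{j\in\partial i}|g_j|$. The squares of these bounds sum to at most $36\Gamma\|g\|_2^2$. By McDiarmid's bounded differences inequality, applied to the real and imaginary parts, $\zeta$ is $9\Gamma$-subgaussian.

Since $\Gamma\le CL^2$, Lemma 11 applies with $R=\lceil CL^5\rceil$. Any image $g$ with the same measurements as $f$ satisfies $A\Delta g=Az$. Every minimiser therefore has $\Delta g=\Delta f$, and the measurements on the axes then force $g=f$.

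(b) Take $U$ from (6) applied to $p'$, and let $V=\{i:\partial i\cap U\ne\emptyset\}$. Since $p'(U)\le9p(V)$,
$$p(V)\ge\max\Big\{4\Gamma\sum_tr_{k_t}(U),\ \frac{m'}{18}\Big\}.$$
Suppose that some choice of translates has $s_{\min}(A\Psi_I)>K\sqrt\eta$. Let $g\neq0$ lie in the span of the $\Psi_i$ with $i\in I\cap V$. Its Fourier transform vanishes on the axes, so we may drop the two additional lines from $A$. The vector $\Delta g$ is non-zero and supported in $U+H$, and
$$\|A\Delta g\|_2\ge\frac{16}K\|Ag\|_2>\sqrt\eta\,\|\Delta g\|_2 .$$
Thus $A_{U+H}$ has at least $|I\cap V|$ singular values above $\sqrt\eta$. By (R1)–(R3),
$$|I\cap V|\le2\sum_tr_{k_t}(U+H)\le2\Gamma\sum_tr_{k_t}(U)\le\tfrac12p(V).$$
This has probability at most $2e^{-p(V)/8}\le2e^{-m'/144}$. ∎
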